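# A Short Convergence Proof of an Alternating Direction Method for Convex Quadratic Second-Order Cone Programming with Bounded Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the convergence theorem of Mu and Zhang on their modified alternating direction method. The assumptions are theirs: a KKT point exists, and the two linearization parameters exceed the largest eigenvalues of $Q$ and $A^TA$. The proof squares the explicit updates and adds three lines. The cross terms containing the multipliers cancel, so the Euclidean distance to any KKT point, with four scalar weights, cannot increase. No reformulation of the method and no matrix-weighted distance is needed. The only result quoted is the characterization of the projection onto a closed convex set.

## 1. Introduction

This paper concerns the convex quadratic second-order cone programming (CQSOCP) problem

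$$
\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in K,\quad x\in\Omega. \tag{1}
$$

Here $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $c\in\mathbb R^n$. The set $K$ is a product of second-order cones, and $\Omega=\{x\mid l\le x\le u\}$ is a nonempty box.

Adapting a method of Sun and Zhang [2], Mu and Zhang [1] gave an alternating direction method for (1) that uses two projections per iteration. Their main result [1, Theorem 4] says that, when a KKT point exists, the iterates $x^k$ converge to a solution.

Three general approaches also lead to this result. The first treats the method as a proximal alternating direction method and combines the optimality conditions of its subproblems [3–6]. The second rewrites it as a proximal point iteration in the metric of a block matrix [7–10], and is the shortest earlier route known to us. The third uses a matrix square root to lift it to a Douglas–Rachford iteration in a larger space [9, 11]. In each case the explicit method is first put into another form, and distances are measured with a matrix built from the data.

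We show that both preparations can be omitted. We square the update formulas as they stand and add the results. This device is classical for the Uzawa and Arrow–Hurwicz methods [12, Chapter I], and Euclidean distances, together with further terms, are used for a different linearized method in [13]. The final compactness step is the usual Fejér argument [14, Chapter 5], which also ends the proof in [1]. The closest earlier estimate is that of Chen, Sun, and Toh [6, Proposition 4.1]. Our contribution is the direct derivation, which Section 5 compares with the earlier ones.

## 2. The Projection on a Closed Convex Set

Throughout, $\|\cdot\|$ is the Euclidean norm. Let $C\subseteq\mathbb R^n$ be nonempty, closed, and convex. The projection $P_C$ is characterized as follows [14, Theorem 3.16]:

$$
s=P_C(v)\iff s\in C\ \text{ and }\ \langle z-s,\,v-s\rangle\le0\quad\forall z\in C. \tag{2}
$$

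We need one standard consequence, firm nonexpansiveness.

**Lemma 1.** *Let $q=v-v'$ and $p=P_C(v)-P_C(v')$. Then*

$$
\|p\|^2\le\langle p,q\rangle,\qquad\text{or equivalently}\qquad\|p\|^2+\|q-p\|^2\le\|q\|^2. \tag{3}
$$

*In particular, $P_C$ is continuous.*

*Proof.* Write (2) for $v$ with $z=P_C(v')$ and for $v'$ with $z=P_C(v)$, and add. Expanding $\|q-p\|^2$ gives the second form. □

## 3. The Alternating Direction Method for CQSOCP Problems with Bounded Constraints

As in [1], problem (1) is split into

$$
\min\ \tfrac12x^TQx+c^Ty\quad\text{s.t.}\quad Ax=b,\quad x=y,\quad x\in K,\quad y\in\Omega. \tag{4}
$$

A *KKT point* is a point $w^*=(x^*,y^*,\lambda^*,\mu^*)\in K\times\Omega\times\mathbb R^m\times\mathbb R^n$ with $Ax^*=b$, $x^*=y^*$, and

$$
\langle z-x^*,\,Qx^*-A^T\lambda^*-\mu^*\rangle\ge0\quad\forall z\in K,\qquad
\langle z-y^*,\,c+\mu^*\rangle\ge0\quad\forall z\in\Omega. \tag{5}
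$$

For a feasible point $z$ of (1), the two inequalities add up to $\langle z-x^*,Qx^*+c\rangle\ge0$. By convexity, $x^*$ solves (1), and so $(x^*,y^*)$ solves (4). The existence of a KKT point is the standing assumption of [1, Sections 3 and 4], where it is obtained from a constraint qualification.

The parameters of the method satisfy

$$
\beta_1,\beta_2>0,\qquad\gamma_1>\lambda_{\max}(Q),\qquad\gamma_2>\lambda_{\max}(A^TA). \tag{6}
$$

We abbreviate

$$
\gamma=\gamma_1+\frac{\gamma_2}{\beta_1},\qquad\alpha=\Big(\gamma+\frac1{\beta_2}\Big)^{-1},\qquad S=\gamma I-Q-\frac1{\beta_1}A^TA. \tag{7}
$$

By (6), $S$ is positive definite.

### 3.1. The Modified Alternating Direction Method

The method [1, (25)–(28)] is $w^{k+1}=T(w^k)$, where $T$ sends $w=(x,y,\lambda,\mu)$ to $w^+=(x^+,y^+,\lambda^+,\mu^+)$ in four steps.

*Step 1.* $\quad x^+=P_K\big[\alpha\big(Sx+A^T\lambda+\mu+\tfrac1{\beta_2}y+\tfrac1{\beta_1}A^Tb\big)\big]$.

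*Step 2.* $\quad y^+=P_\Omega\big[x^+-\beta_2(c+\mu)\big]$.

*Step 3.* $\quad\lambda^+=\lambda-\tfrac1{\beta_1}(Ax^+-b)$.

*Step 4.* $\quad\mu^+=\mu-\tfrac1{\beta_2}(x^+-y^+)$.

By Lemma 1, $T$ is continuous.

**Lemma 2.** *The fixed points of $T$ are exactly the KKT points.*

*Proof.* Points of either kind satisfy $Ax=b$ and $x=y$. Given these two equations, $T(w)=w$ reduces to

$$
x=P_K\big[x-\alpha(Qx-A^T\lambda-\mu)\big],\qquad y=P_\Omega\big[y-\beta_2(c+\mu)\big].
$$

By (2), this says that $x\in K$, $y\in\Omega$, and (5) holds at $w$. □

## 4. The Convergence Result

Let

$$
E(w)=\gamma\|x\|^2+\frac1{\beta_2}\|y\|^2+\beta_1\|\lambda\|^2+\beta_2\|\mu\|^2.
$$

**Lemma 3.** *For every $w$ and every KKT point $w^*$,*

$$
E(w-w^*)-E(w^+-w^*)\ \ge\ \langle x^+-x,\,S(x^+-x)\rangle+\frac1{\beta_1}\|Ax-b\|^2+\frac1{\beta_2}\|x^+-y\|^2. \tag{8}
$$

*Proof.* A hat denotes the difference from $w^*$, so that $\hat x=x-x^*$, $\hat x^+=x^+-x^*$, and so on. Since $T(w^*)=w^*$, we may compare each step at $w$ with the same step at $w^*$. The constants $b$ and $c$ then drop out.

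Step 1 and the first form of (3), multiplied by $2/\alpha$, give

$$
2\Big(\gamma+\frac1{\beta_2}\Big)\|\hat x^+\|^2\le2\langle\hat x^+,S\hat x\rangle+2\langle A\hat x^+,\hat\lambda\rangle+2\langle\hat x^+,\hat\mu\rangle+\frac2{\beta_2}\langle\hat x^+,\hat y\rangle. \tag{9}
$$

In Step 2 we have $p=\hat y^+$ and $q=\hat x^+-\beta_2\hat\mu$, and Step 4 says that $q-p=-\beta_2\hat\mu^+$. The second form of (3), divided by $\beta_2$, gives

$$
\frac1{\beta_2}\|\hat y^+\|^2+\beta_2\|\hat\mu^+\|^2\le\beta_2\|\hat\mu\|^2-2\langle\hat x^+,\hat\mu\rangle+\frac1{\beta_2}\|\hat x^+\|^2. \tag{10}
$$

Squaring Step 3 gives

$$
\beta_1\|\hat\lambda^+\|^2=\beta_1\|\hat\lambda\|^2-2\langle A\hat x^+,\hat\lambda\rangle+\frac1{\beta_1}\|A\hat x^+\|^2. \tag{11}
$$

Add (9)–(11). The cross terms with $\hat\lambda$ and $\hat\mu$ cancel, leaving

$$
E(\hat w)-E(\hat w^+)\ge\gamma\|\hat x\|^2+\gamma\|\hat x^+\|^2-2\langle\hat x^+,S\hat x\rangle-\frac1{\beta_1}\|A\hat x^+\|^2+\frac1{\beta_2}\|\hat x^+-\hat y\|^2. \tag{12}
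$$

Since $Q$ is positive semidefinite, (7) gives $\gamma\|z\|^2\ge\langle z,Sz\rangle+\frac1{\beta_1}\|Az\|^2$ for all $z$. Apply this to the first two terms on the right of (12). The result is (8), because $\hat x^+-\hat x=x^+-x$, $A\hat x=Ax-b$, and $\hat x^+-\hat y=x^+-y$. □

The theorem of Mu and Zhang now follows.

**Theorem 4.** *Suppose that a KKT point exists and that (6) holds. From any starting point, the sequence $\{w^k\}$ converges to a KKT point. In particular, $\{x^k\}$ converges to a solution of (1), and $\{(x^k,y^k)\}$ converges to a solution of (4).*

*Proof.* By Lemma 3, $E(w^k-w^*)$ is nonincreasing for every KKT point $w^*$. Hence $\{w^k\}$ is bounded, and the left side of (8) at $w=w^k$ tends to zero. Since $S$ is positive definite,

$$
x^{k+1}-x^k\to0,\qquad Ax^k-b\to0,\qquad x^{k+1}-y^k\to0.
$$

The first and third limits give $x^k-y^k\to0$ and $y^{k+1}-y^k\to0$. With Steps 3 and 4, we obtain $T(w^k)-w^k\to0$.

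Let $\bar w$ be a cluster point of $\{w^k\}$. By continuity $T(\bar w)=\bar w$, so $\bar w$ is a KKT point by Lemma 2. Thus $E(w^k-\bar w)$ is nonincreasing and tends to zero along a subsequence. Therefore $w^k\to\bar w$. □

**Remark 5.** The proof uses only that $K$ and $\Omega$ are nonempty, closed, and convex, and it needs no rank condition on $A$. The existence of a KKT point is also necessary for the convergence of $\{w^k\}$, since any limit is a fixed point of $T$.

**Remark 6.** In passing from (12) to (8), we discarded the quantity

$$
\langle\hat x,Q\hat x\rangle+\langle\hat x^+,Q\hat x^+\rangle\ \ge\ \tfrac12\langle x^+-x,\,Q(x^+-x)\rangle.
$$

So (8) also holds with $S+\frac12Q$ in place of $S$. Lemmas 2 and 3 do not use the definiteness of $S$. Hence Theorem 4 remains true when the condition on $\gamma_1$ in (6) is weakened to $\gamma_1>\frac12\lambda_{\max}(Q)$. This goes beyond [1], but the factor $\frac12$ is known from Condat [8].

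## 5. Comparison with Earlier Proofs

The proofs discussed below, once the results they quote are written out, end with a Fejér argument like the one in Theorem 4. The simplification lies in the work that comes before it, which here is the sum of (9)–(11) and one bound on $\gamma\|z\|^2$.

*The original proof.* In [1], Step 1 is turned back into a variational inequality with two linearization remainders. Six variational inequalities are then combined, two of which serve to compare consecutive $y$-steps. Afterwards a matrix norm and a KKT residual map are introduced, and the residual is bounded by the step length. The present proof needs no remainders, no comparison of consecutive steps, and no residual map or residual bound.

*Proofs for proximal alternating direction methods.* He and Yuan [4] already avoid comparing consecutive steps, by means of an auxiliary multiplier sequence and block matrices. Chen, Sun, and Toh derive the estimate [6, (20)] from an inequality in the proof of [5, Theorem B.1]. For the present method, their estimate describes the decrease of

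$$
E(\hat w)-\langle\hat x,Q\hat x\rangle-\frac1{\beta_1}\|A\hat x\|^2,
$$

which is also the squared matrix norm of [1]. Along the iterates, (8) can be recovered from that estimate by moving terms, so we do not claim a stronger inequality. The difference is that Lemma 3 is read directly from the explicit steps, without forming the subproblems or their optimality conditions.

*The proximal point proof.* To apply the approach of [7–10], one eliminates $y$ through the support function $\sigma_\Omega$ and regroups the iterates as $z^k=(x^{k+1},\lambda^k,\mu^k)$. One then verifies that $H(z^{k-1}-z^k)\in F(z^k)$ for $k\ge1$, where

$$
H=\begin{bmatrix}\alpha^{-1}I-Q&-A^T&-I\\-A&\beta_1I&0\\-I&0&\beta_2I\end{bmatrix},\qquad
F(x,\lambda,\mu)=\begin{bmatrix}Qx+N_K(x)-A^T\lambda-\mu\\Ax-b\\x-\partial\sigma_\Omega(-c-\mu)\end{bmatrix},
$$

and $N_K$ is the normal cone. It remains to show that $H$ is positive definite, that $F$ is monotone with closed graph, and that the zeros of $F$ correspond to KKT points. The descent estimate is short once all this is in place. Lemma 3 needs no regrouping, duality, set-valued operator, or block matrix.

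*The Douglas–Rachford proof.* The approach of [9, 11] requires a matrix factorization, an enlarged problem, and a proof that the two iterations agree. It then invokes the convergence theorem for Douglas–Rachford splitting. None of these is used here.

These general approaches cover many more algorithms than the one studied here, and the comparison concerns only the proof of Theorem 4.

## 6. Conclusion

We have proved the convergence theorem of Mu and Zhang under its original assumptions, namely the existence of a KKT point and condition (6). The descent estimate uses firm nonexpansiveness once for each projection, in the variables in which the method is stated. Compactness then gives the convergence of the primal iterates and of both multipliers.
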